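# Synthetic Difference in Differences Without Strict Exogeneity

Claude

*Autonomous unpublished manuscript*

JEL No. C01, C23

**Abstract.** Large-sample theory for the Synthetic Difference in Differences (SDID) estimator takes treatment assignment to be independent of the idiosyncratic errors. We remove this assumption. The treated units and their adoption dates, common or staggered, may be chosen by any rule that does not use future shocks. Under balance conditions of the usual kind, SDID remains asymptotically normal, with the variance of an oracle that knows the latent factors and the serial correlation. Errors may be non-Gaussian and heteroskedastic, and factors may be arbitrarily weak. The cost of selection is measured by the mutual information $\kappa$ between the assignment and the errors. With $N$ units, comparably many periods, and $T_1$ exposed periods, we require $\kappa^2T_1\log N\ll N$, and we show that no estimator attains the oracle variance unless $\kappa^2T_1\ll N$. With autoregressive errors of finite order and $N_1$ units adopting together, a denoised variant attains it whenever $N_1T_1\log(N/N_1)\ll N$. This last condition is also necessary.

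## 1 Introduction

The SDID estimator of Arkhangelsky, Athey, Hirshberg, Imbens, and Wager [2019, 2021] combines the unit weights of the synthetic control method [Abadie, Diamond, and Hainmueller, 2010] with time weights and two-way fixed effects. Its main formal guarantee is asymptotic normality when outcomes are the sum of an approximately low-rank matrix and noise. This is Theorem 6 of the 2019 paper, strengthened as Theorem 1 of the 2021 paper. Both theorems assume strict exogeneity: assignment may depend on the low-rank matrix but not on the noise. Yet workers enter training after a fall in earnings [Ashenfelter, 1978], and governments act after a bad year.

In the current paper, we show that the conclusion survives such behavior, and we do not model the behavior. Consider the simplest case, in which $N_1$ of $N$ units adopt at one date and are followed for $T_1$ periods, and the number of earlier periods is comparable to $N$. Both the units and the date may be chosen after inspecting the history of the whole panel. We prove that

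$$\hat\tau-\tau=\frac1{N_1}\sum_{i\text{ treated}}\xi_i+o_p\big((N_1T_1)^{-1/2}\big),\tag{1.1}$$

where $\xi_i$ is the part of unit $i$'s average post-treatment error that cannot be forecast from its past. Besides conditions on rank, balance and tuning, we need

$$(1+\kappa)^2\,T_1\log N\ll N,\tag{1.2}$$

where $\kappa$ is the mutual information between the assignment and the errors. Strict exogeneity is the case $\kappa=0$, and every rule has $\kappa\lesssim N_1\log N$. Thus $N_1^2T_1\log^3N\ll N$ covers all rules. In comparison, Arkhangelsky et al. [2021] obtain (1.1) for $\kappa=0$, one adoption date, and identically distributed Gaussian rows, assuming $N_1T_1\max(N_1,T_1)\log^2N\ll N$. Allowing arbitrary selection costs at most one more logarithm in this condition. Our results also cover staggered adoption, where selection affects the control group as well.

We then ask how much better any method could do. With unknown serial correlation, no estimator can improve (1.2) by more than its logarithm. With autoregressive errors of bounded order and a bounded number of factors, we modify the time weights and obtain (1.1) under $N_1T_1\log(N/N_1)\ll N$, for every rule with a common adoption date. This condition is necessary, logarithm included, even in the two-way fixed effects model.

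The closest work on selection concerns other estimators. Arkhangelsky and Hirshberg [2023] analyze entropy-regularized synthetic control when i.i.d. units select on past outcomes and unobservables at a fixed date. They explain why predicting from past outcomes can correct for both. Wang and Xu [2026] propose two-window estimators for block and staggered adoption. They assume positivity, selection on a fixed number of lags, and, for their main estimator, strong factors. Zhang [2026] also studies dynamic selection with latent heterogeneity. We allow deterministic rules, rules that compare units with each other, and data-dependent dates, but we need the treated group to be small, so our results do not contain theirs. Arkhangelsky and Samkov [2024] extend SDID to staggered designs with large cohorts, while keeping the errors mean independent of the adoption dates.

Our proofs build on two existing ideas. The comparison of estimated and oracle weights, and the form of (1.1), come from Arkhangelsky et al. [2021] and Hirshberg [2021]. The use of mutual information to control data-dependent choices comes from Russo and Zou [2016] and Bassily et al. [2018].

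## 2 Synthetic Panels with Endogenous Adoption

There are $N$ units and $T$ periods. Untreated outcomes are $Y_{it}(0)=L_{it}+\varepsilon_{it}$, with $L$ deterministic. Throughout, $K$ is a fixed constant, $\|\cdot\|$ is the Euclidean or operator norm, $\sigma_j(\cdot)$ is the $j$th largest singular value, and $\ell=\log(NT)$.

**Assumption 1.** *The error vector of unit $i$ is $\varepsilon_i=A\eta_i$, where $A$ is an unknown lower triangular matrix with $\|A\|,\|A^{-1}\|\le K$. The $\eta_{it}$ are independent, with mean zero, variance at least $1/K$, and subgaussian norm at most $K$.*

By the Cholesky decomposition, this includes i.i.d. Gaussian rows whose covariance has eigenvalues bounded above and below. The distribution of $\eta_{it}$ may vary with $i$ and $t$.

Fix integers $T_0$ and $T_1$. The *design* is $D=(t_1,\dots,t_N)$, where $t_i\in\{T_0,\dots,T-T_1\}\cup\{\infty\}$ is the last untreated period of unit $i$. We observe $D$ and $Y_{it}=Y_{it}(0)+\tau_{it}1\{t>t_i\}$. Let $S$ be the set of treated units, $N_1=|S|\ge1$, and $N_0=N-N_1$. Let $G$ be the number of distinct adoption dates. All of these may be random. The target $\tau$ is the average of $\tau_{it}$ over $i\in S$ and $t_i<t\le t_i+T_1$. A *single-date rule* is one for which $G=1$ always.

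**Assumption 2.** *There is a filtration $(\mathcal F_t)$ such that $(\eta_{is})_{i\le N,\,s\le t}$ is $\mathcal F_t$-measurable, $(\eta_{is})_{i\le N,\,s>t}$ is independent of $\mathcal F_t$, and $\{t_i=t\}\in\mathcal F_t$ for all $i$ and $t$.*

The rule may therefore use $L$, $A$, all past shocks of all units, and outside randomization. Define

$$\kappa=I(D;\eta),$$

the Kullback–Leibler divergence of the joint law of $(D,\eta)$ from the product of its marginals. It is at most the logarithm of the number of possible designs. If $N_1$ is nonrandom, then $\kappa\le N_1\ell$ for every rule, and $\kappa\le N_1\log(eN/N_1)+\log T$ for single-date rules. The analyst does not need to know $\kappa$.

### 2.1 Weighting for Each Cohort

Consider the cohort of $m$ units with $t_i=t$. We adapt the block notation of Arkhangelsky et al. [2019] and suppress the cohort index. The $N_0\times t$ matrix $Y_{::}$ holds the outcomes of the never-treated units through period $t$. The vector $Y_{:T}\in\mathbb R^{N_0}$ holds their averages over the next $T_1$ periods. The vector $Y_{N:}\in\mathbb R^t$ and the scalar $Y_{NT}$ are the corresponding averages over the cohort. We partition $L$ and $\varepsilon$ in the same way.

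Let $H$ denote the centering matrix of the appropriate size, which plays the role of an intercept. The weights are

$$\hat\omega\in\arg\min_{\omega\in\Omega}\ \|H(Y_{::}'\omega-Y_{N:})\|^2+\zeta^2t\|\omega\|^2,\qquad \hat\lambda\in\arg\min_{\lambda\in\Lambda}\ \|H(Y_{::}\lambda-Y_{:T})\|^2,\tag{2.1}$$

with ties broken by minimum norm. Here $\Omega$ and $\Lambda$ are compact convex sets of vectors that sum to one and have $\ell_1$ norm at most $K$. These sets and $\zeta\ge0$ depend on the data only through $D$. The estimator is

$$\hat\tau=\sum_{\text{cohorts}}\frac m{N_1}\Big(Y_{NT}-Y_{N:}'\hat\lambda-\hat\omega'Y_{:T}+\hat\omega'Y_{::}\hat\lambda\Big).\tag{2.2}$$

With one cohort, and with $\Omega$ and $\Lambda$ equal to simplices, this is the estimator of Arkhangelsky et al. [2021].

## 3 Time Weights as a Selection Bias Reduction Method

Under Assumption 1, for each date $t$ there is a vector $\psi\in\mathbb R^t$, common to all units, such that

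$$\frac1{T_1}\sum_{s=t+1}^{t+T_1}\varepsilon_{is}=\sum_{s\le t}\psi_s\varepsilon_{is}+\xi_i(t),\qquad \xi_i(t)=\sum_{s=t+1}^{t+T_1}c_{ts}\eta_{is},\qquad c_{ts}=\frac1{T_1}\sum_{j=s}^{t+T_1}A_{js}.$$

Diagonal blocks of $A$ have singular values in $[1/K,K]$, so $\sum_sc_{ts}^2\asymp1/T_1$. Write $V_i(t)=\operatorname{Var}\xi_i(t)$, and set

$$\bar\xi=\frac1{N_1}\sum_{i\in S}\xi_i(t_i),\qquad V=\frac1{N_1^2}\sum_{i\in S}V_i(t_i)\asymp\frac1{N_1T_1},\qquad R=\hat\tau-\tau-\bar\xi.$$

An oracle that knew $L$ and $A$, and subtracted its forecast of the untreated outcomes, would make the error $\bar\xi$. Our task is to bound the remainder $R$. With one treated cell and independent errors, $R$ is the error in imputing $L_{NT}$.

Let $B(\omega,\lambda)=L_{NT}-L_{N:}'\lambda-\omega'L_{:T}+\omega'L_{::}\lambda$, and let $\xi\in\mathbb R^{N_0}$ collect $\xi_i(t)$ for the never-treated units. Substitution in (2.2) gives

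$$R=\sum_{\text{cohorts}}\frac m{N_1}\Big[B(\hat\omega,\hat\lambda)+\hat\omega'\varepsilon_{::}(\hat\lambda-\psi)-\hat\omega'\xi-\varepsilon_{N:}'(\hat\lambda-\psi)\Big].\tag{3.1}$$

The last term contains Ashenfelter's dip. If units are selected for their recent shocks, then $\varepsilon_{N:}$ need not average out, and uniform time weights leave a bias. But $\hat\lambda$ regresses the future on the past among the controls. It therefore moves toward $\psi$ while it balances $L$. We show that selection inflates the last term by a factor of at most order $\sqrt{1+\kappa}$ over its exogenous size $\|\hat\lambda-\psi\|/\sqrt{N_1}$.

## 4 Formal Results

For each fixed design, the oracle weights $\tilde\omega,\tilde\lambda$ minimize the expectations of the criteria in (2.1), computed as though that design were nonrandom. Define

$$a_\omega=\|\tilde\omega\|,\qquad a_\lambda=\|\tilde\lambda-\psi\|,\qquad\delta_{sdid}=|B(\tilde\omega,\tilde\lambda)|,$$

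$$\delta_\omega=\|H(L_{::}'\tilde\omega-L_{N:})\|,\qquad\delta_\lambda=\|H(L_{::}\tilde\lambda-L_{:T})\|,$$

$$\bar\delta_\omega=\min_{\omega:\,\mathbf 1'\omega=1}\Big\{\|H(L_{::}'\omega-L_{N:})\|+\sqrt N\,\|\omega-\tilde\omega\|\Big\}\le\delta_\omega.$$

We evaluate these at the realized design and take the maximum over cohorts. In conditions on the realized design, $x\lesssim y$ means that $x\le Cy$ in all cohorts with probability tending to one, and $x\ll y$ means that $x/y\to_p0$.

### 4.1 Error Bounds under Arbitrary Selection

**Assumption 3.** *We have $n=\min(N,T_0)\to\infty$ and $\kappa+\ell\ll\sqrt n$. For some $r\lesssim\sqrt n$, $\sigma_{r+1}(L_{::})\lesssim\sqrt n$. With probability tending to one $N_1\le N/2$, and*

$$N_1\ell\lesssim T_0,\qquad T_1\ell\lesssim N,\qquad a_\omega^2+\frac{\delta_\omega^2}{T_0}\lesssim\frac1{N_1},\qquad a_\lambda^2+\frac{\delta_\lambda^2}N\lesssim\frac1{T_1}.$$

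No singular value of $L$ is required to be large.

**Theorem 1.** *Under Assumptions 1–3, let $\bar\kappa=1+\kappa+\log G$ and*

$$s_\lambda=\Big(\frac\ell{NT_1}\Big)^{1/4},\qquad s_\omega=\frac1{\sqrt{1+\zeta^2}}\Big(\frac{G\ell}{T_0N_1}\Big)^{1/4}.$$

*Then*

$$R=O_p\Big(\delta_{sdid}+\bar\delta_\omega s_\lambda+s_\omega\big(\delta_\lambda+\sqrt Ns_\lambda\big)+(a_\omega+a_\lambda)\sqrt\ell+\sqrt{\frac{\bar\kappa}{N_1}}\,(a_\lambda+s_\lambda)+a_\omega\sqrt{\frac{\bar\kappa}{T_1}}\Big).\tag{4.1}$$

*For single-date rules the last term can be omitted.*

Only the last two terms involve $\kappa$. The first of them reflects the selection of the treated units. The second arises under staggered adoption, because later adopters leave the control group in response to shocks that occur after an earlier cohort is treated.

### 4.2 Asymptotic Normality

The next assumption serves only to give $\bar\xi$ a normal limit.

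**Assumption 4.** *(i) $N_1^2V/V_*\to_p1$ for some $V_*>0$ that is known at the first adoption date. (ii) At least one of the following holds: $N_1\to_p\infty$; or $N_1T_1\to_p\infty$ and the columns of $A$ have bounded $\ell_1$ norm; or the rule is single-date and $\eta$ is Gaussian.*

Part (i) holds for every single-date rule. It also holds for every staggered rule if $N_1$ is nonrandom and $V_i(t)$ is constant.

Balance can be imposed on the oracle weights, as in earlier work, or through the following primitive condition.

**Assumption 5.** *With probability tending to one, each cohort admits $\omega^*\in\Omega$ and $\lambda^*\in\Lambda$ with $\|\omega^*\|\le K/\sqrt N$, $\|\lambda^*-\psi\|\le K/\sqrt N$, and*

$$H(L_{::}'\omega^*-L_{N:})=0,\qquad H(L_{::}\lambda^*-L_{:T})=0,\qquad B(\omega^*,\lambda^*)=0.$$

This need not restrict the rule. Suppose that $N\asymp T_0$ and $L=\Gamma\Theta F'$, where $\Gamma$ and $F$ have bounded entries and a fixed number of columns, including a column of ones. Suppose that $\Gamma'\Gamma/N$, and its analogue for the first $T_0$ rows of $F$, have eigenvalues bounded away from zero. The matrix $\Theta$ of factor strengths is arbitrary. If $N_1\ll N$ and $\|\psi\|_1$ is bounded, take $\omega^*$ and $\lambda^*-\psi$ to be the minimum-norm vectors for which $\omega^*$ matches the cohort's mean loading and $\lambda^*$ matches the mean post-treatment factor. Both have norm $O(N^{-1/2})$, and hence bounded $\ell_1$ norm. So Assumption 5 holds for *every* such design when $\Omega$ and $\Lambda$ contain all weights that sum to one and have $\ell_1$ norm at most a large $K$.

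**Theorem 2.** *Suppose that $N\asymp T_0\asymp T\to\infty$, that Assumptions 1, 2 and 4 hold, that $\sigma_{r+1}(L_{::})\lesssim\sqrt N$ for some $r\lesssim\sqrt N$, and that*

$$(1+\kappa)^2\,T_1\log N\ll N,\qquad\zeta^2\gg(GN_1T_1)^{1/2}\log N.$$

*Suppose also that one of the following holds.*

*(a) The rule is single-date, and*

$$a_\omega^2\ll\frac1{N_1T_1\ell},\quad a_\lambda^2\ll\frac1{T_1(N_1\ell+\kappa)},\quad\delta_{sdid}^2\ll\frac1{N_1T_1},\quad\delta_\omega^4\ll\frac N{N_1^2T_1\ell},\quad\delta_\lambda^4\lesssim\frac{N\ell}{T_1}.$$

*(b) Assumption 5 holds, $N_1^2T_1\log N\ll N$, and $\zeta^2\lesssim N/N_1$.*

*Then*

$$\hat\tau-\tau=\bar\xi+o_p\big((N_1T_1)^{-1/2}\big)\qquad\text{and}\qquad(\hat\tau-\tau)/\sqrt V\Rightarrow\mathcal N(0,1).$$

The conditions in (a) are of the same kind as the oracle weight conditions of Arkhangelsky et al. [2021], though not identical to them. When $N_1$ is nonrandom, $\kappa$ can be deleted from (a). Case (b) permits any number of cohorts, including cohorts of one unit, and $\zeta^2=N/N_1$ is always admissible there.

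The requirement that $a_\lambda$ be small has content. If $\Lambda$ is the simplex, it asks that $\psi$ be close to a nonnegative vector with sum at most one. Signed time weights relax this requirement.

### 4.3 Faster Rates with Short Autoregressions

The slow rate $s_\lambda$ reflects a search over all past periods for the ones that predict the errors. If only the last $p$ periods matter, we can do better. Let $\hat Y$ be a best rank-$r$ approximation to $HY_{::}$. Set $\hat\lambda=\hat\phi+\hat g$, where $(\hat\phi,\hat g)$ minimizes

$$\|H(Y_{:T}-Y_{::}\phi)-\hat Yg\|\tag{4.2}$$

subject to $\phi$ being supported on the last $p$ pre-treatment periods, $\|g\|\le2K/\sqrt N$, and $\phi+g\in\Lambda$. Denoising before weighting is due to Amjad, Shah, and Shen [2018], and a separate window of recent lags is used by Wang and Xu [2026].

**Theorem 3.** *Suppose that $N\asymp T_0\asymp T\to\infty$, and that Assumptions 1, 2 and 5 hold for a single-date rule with $N_1\le N/2$ and $\kappa\ll N$. Let $p,r\le\sqrt N$. Suppose that $\sigma_{r+1}(L_{::})\lesssim\sqrt N$, and that the part of $\psi$ outside the last $p$ periods has norm at most $K/\sqrt N$. Use the time weights (4.2), and the unit weights (2.1) with $\Omega\subseteq\{\omega:\|\omega\|\le K/\sqrt N\}$. Then*

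$$R=O_p\left(\sqrt{\frac1N\Big(1+\frac\kappa{N_1}\Big)\Big(1+\frac{p+r}{T_1}\Big)}\right).$$

*In particular, let $p+r\lesssim T_1$ and let $N_1$ be nonrandom. Then (1.1) holds for every such rule if $N_1T_1\log(N/N_1)\ll N$, and under Assumption 4 the normal limit of Theorem 2 follows.*

The tuning parameters $p$ and $r$ need only be upper bounds on the autoregressive order and the number of factors.

### 4.4 Limits on Any Estimator

Let $N\asymp T_0\to\infty$ and $T=T_0+T_1$, with nonrandom $N_1\ll N$ and $T_1\ll N$. Fix a sequence $\kappa_0\to\infty$ with $\kappa_0\le N_1\log(N/N_1)$. Consider models with standard normal $\eta_{it}$, a constant effect $\tau\in\mathbb R$, and adoption after period $T_0$. Require that $\kappa\le\kappa_0$, and that Assumptions 1, 2 and 5 hold with simplex weights and a sufficiently large fixed $K$. We use two subclasses, in both of which $V=1/(N_1T_1)$.

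- In $\mathcal P_1$, $L=0$. We have $\varepsilon_{it}=\eta_{it}$ for $t\le T_0$ and $\varepsilon_{it}=\sum_{s\le T_0}\psi_s\eta_{is}+\eta_{it}$ afterwards, with $\psi$ an unknown point of the simplex.
- In $\mathcal P_2$, $\varepsilon_{it}=\eta_{it}$ and $L_{it}=\alpha_i$, with unknown fixed effects $\alpha_i$.

**Theorem 4.** *Let $\varrho_1=\min\{1,(\kappa_0^2T_1/N)^{1/4}\}$ and $\varrho_2=\min\{1,(\kappa_0T_1/N)^{1/2}\}$. There is $c>0$ such that for $j=1,2$, all large $N$, and every estimator $\hat\tau$,*

$$\sup_{\mathcal P_j}P\Big(|\hat\tau-\tau-\bar\xi|\ge c\varrho_j\sqrt V\Big)\ge\frac13,\qquad\sup_{\mathcal P_j}E(\hat\tau-\tau)^2\ge(1+c\varrho_j^2)\,V.$$

The case $j=1$ shows that $\kappa_0^2T_1\ll N$ is necessary for (1.1), and for attaining the oracle variance. So SDID tolerates as much selection as any estimator, up to the factor $\log N$ in (1.2). We do not know whether SDID needs that factor.

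The case $j=2$, with $\kappa_0=N_1\log(N/N_1)$, shows that the sample size condition in Theorem 3 is exact. For one treated cell and bounded $p+r$, Theorems 3 and 4 give the minimax imputation rate $\sqrt{\log N/N}$ under arbitrary selection. This is the rate that Arkhangelsky et al. [2019, Theorem 3] state for exogenous assignment and independent Gaussian errors.

## 5 Large-Sample Inference under Selection

Confidence intervals do not require knowledge of the rule. For a single-date rule and $i\in S$, let $\hat\tau_i$ be (2.2) with the cohort average replaced by unit $i$ and the weights unchanged. Define

$$\hat V=\frac{\sum_{i\in S}(\hat\tau_i-\hat\tau)^2}{N_1(N_1-1)},\qquad\tilde V=\frac1{N_1^2}\sum_{\text{cohorts}}\frac m{N_0}\,\|H(Y_{:T}-Y_{::}\hat\lambda)\|^2.$$

**Proposition 5.** *Under the conditions of Theorem 2:*

*(i) If the rule is single-date, $N_1\to_p\infty$, and the $\tau_{it}$ are nonrandom, then $\hat V\ge(1-o_p(1))V$.*

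*(ii) If $\operatorname{Var}\eta_{it}$ does not depend on $i$, then $\tilde V/V\to_p1$.*

Deleting treated unit $i$ with the weights held fixed changes $\hat\tau$ by $-(\hat\tau_i-\hat\tau)/(N_1-1)$. The fixed-weight jackknife variance $\frac{N-1}N\sum_i(\hat\tau^{(-i)}-\hat\tau)^2$ is therefore at least $\hat V$. By (i), the usual jackknife interval has at least nominal asymptotic coverage under selection. By (ii), the normal interval based on $\tilde V$ is asymptotically exact, including under staggered adoption.

## 6 Conclusion

SDID does not need strict exogeneity. Its time weights correct for selection on past shocks, at a cost governed by how much information the assignment carries about those shocks. No estimator can reduce that cost by more than a logarithmic factor. Our analysis is asymptotic, and it keeps two restrictions of the earlier theory: errors are independent across units, and their serial dependence is the same for all units.

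## 7 Appendix

**Notation.** Constants depend only on $K$ and on the constants implicit in the assumptions. All claims are for sufficiently large panels. The weights and $R$ are functions of $(D,\eta)$. By a *fixed design* we mean that these functions are evaluated at a nonrandom value of $D$, under the unconditional law of $\eta$.

Regard $\eta$ as a vector, and let $v\ge1$. Hoeffding's inequality [Vershynin, 2018, Theorem 2.6.3] gives $|a'\eta|\lesssim\|a\|\sqrt v$. The Hanson–Wright inequality [Rudelson and Vershynin, 2013] gives $|\eta'\Phi\eta-E\eta'\Phi\eta|\lesssim\|\Phi\|_F\sqrt v+\|\Phi\|v$. Each holds with probability at least $1-2e^{-v}$.

For a vector $z=b+\Phi\eta\in\mathbb R^k$ with $b$ and $\Phi$ nonrandom, write $|z|_*=\|b\|/\sqrt k+\|\Phi\|$. Each of the following consequences holds with probability at least $1-6e^{-v}$:

$$\|\Phi\eta\|\lesssim\|\Phi\|\sqrt{\operatorname{rank}\Phi+v},\tag{7.1}$$

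$$|z_1'z_2-Ez_1'z_2|\lesssim|z_1|_*\,|z_2|_*\sqrt{kv}\qquad(v\le k).\tag{7.2}$$

For (7.2), expand the product and use $\|\Phi_1'\Phi_2\|_F\le\sqrt k\,\|\Phi_1\|\|\Phi_2\|$.

### 7.1 Preliminary Lemmas

The first lemma transfers bounds from fixed designs to the realized one. It is a standard inequality; see Bassily et al. [2018].

**Lemma 6.** *For each fixed design $D_0$, let $\mathcal B_{D_0}$ be a set with $P(\eta\in\mathcal B_{D_0})\le Ce^{-u}$, where $u>\log C$. Then*

$$P(\eta\in\mathcal B_D)\le\frac{\kappa+\log2}{u-\log C}.$$

*Proof.* By data processing, any two laws $P,Q$ and any event $\mathcal B$ satisfy

$$\mathrm{KL}(P\|Q)\ge P(\mathcal B)\log\frac1{Q(\mathcal B)}-\log2.\tag{7.3}$$

Take $P$ to be the law of $(D,\eta)$ and $Q$ the product of its marginals. ∎

We use two familiar facts about sparse vectors; compare Loh and Wainwright [2012]. First, sorting the entries of $d$ by magnitude and cutting them into blocks of size $q$ writes $d$ as a sum of $q$-sparse vectors $d_j$ with

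$$\sum_j\|d_j\|\le\|d\|+\|d\|_1/\sqrt q.\tag{7.4}$$

Second, in dimension at most $NT$, taking a $1/4$-net on each support gives a set of at most $(9NT)^q\le e^{2q\ell}$ unit vectors. The supremum of a linear or bilinear form over $q$-sparse unit vectors is at most twice its maximum over this set.

**Lemma 7.** *Let $u\ge1$, and let $w$ be a random vector of dimension at most $NT$. Suppose that $P(|x'w|>b\sqrt v)\le6e^{-v}$ for all unit vectors $x$ and all $1\le v\le3(u+\ell)$. Then, with probability at least $1-6e^{-u}$,*

$$|d'w|\lesssim b\big(\sqrt\ell\,\|d\|_1+\sqrt u\,\|d\|\big)\quad\text{for all }d.$$

*Proof.* Take $q=\lceil u/\ell\rceil$ and $v=u+2q\ell\le3(u+\ell)$. A union bound over the net gives $|x'w|\le2b\sqrt v$ for all $q$-sparse unit vectors $x$. Now apply (7.4), using $v/q\le3\ell$ and $\|d\|\le\|d\|_1$. ∎

### 7.2 Deviation of the Weights from the Oracle

Fix a design and a cohort. Let $X=M+Z$ stand either for $Y_{::}=L_{::}+\varepsilon_{::}$ or for its transpose, and let $k$ be its number of rows. In both cases Assumption 1 gives

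$$|Zx|_*\lesssim\|x\|,\qquad\operatorname{Cov}(Zx)\succeq c\|x\|^2I_k.\tag{7.5}$$

Suppose that $\sigma_{r+1}(M)\lesssim\sqrt k$ with $r\lesssim\sqrt k$. Let $\Pi$ project onto the leading $r$ left singular vectors of $HM$, or onto its range if its rank is smaller. Then $\Pi_\perp=H-\Pi$ is a projection of rank at least $k-r-1$, and $\|\Pi_\perp M\|\lesssim\sqrt k$.

**Lemma 8.** *If $u\ge1$ and $u+\ell=o(k)$, then with probability at least $1-Ce^{-u}$, for all $d$,*

$$k\|d\|^2\lesssim\|\Pi_\perp Xd\|^2+\ell\|d\|_1^2,\qquad\|Zd\|^2\lesssim k\|d\|^2+\ell\|d\|_1^2.$$

*Proof.* Take $q=\lfloor\epsilon k/\ell\rfloor$ for a small constant $\epsilon$, and $v=u+4q\ell\le5\epsilon k$. Since $|\Pi_\perp Xx|_*\lesssim\|x\|$, (7.2) and a union bound over pairs of net points give

$$|x_1'(X'\Pi_\perp X-EX'\Pi_\perp X)x_2|\le C\sqrt\epsilon\,k$$

for all $q$-sparse unit vectors $x_1,x_2$. By (7.4), for all $d$,

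$$\big|\|\Pi_\perp Xd\|^2-E\|\Pi_\perp Xd\|^2\big|\le2C\sqrt\epsilon\,k\big(\|d\|^2+\|d\|_1^2/q\big).$$

By (7.5), $E\|\Pi_\perp Xd\|^2\ge c(k-r-1)\|d\|^2$. Choosing $\epsilon$ small gives the first claim. The same argument applied to $Z'Z$, with $E\|Zd\|^2\lesssim k\|d\|^2$, gives the second. ∎

The next lemma is a version of the oracle inequalities in Hirshberg [2021] and Arkhangelsky et al. [2021]. What we need is that its bound does not grow with $u$ over the stated range.

**Lemma 9.** *Let $\hat\theta$ minimize $\|H(X\theta-y)\|^2+\mu\|\theta\|^2$ over a compact convex subset of the $\ell_1$ ball of radius $K$, where $\mu\ge0$ and $y$ is affine in $\eta$. Let $\tilde\theta$ minimize the expected criterion over the same set. Put $d=\hat\theta-\tilde\theta$ and $z=H(X\tilde\theta-y)$. Suppose that $|z|_*\lesssim\gamma\le1$, $\ell\lesssim\gamma^2k$, and $\ell=o(k)$. Then for $1\le u\lesssim\sqrt k$, with probability at least $1-Ce^{-u}$,*

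$$\Delta^2:=\|HXd\|^2+\|HMd\|^2+(k+\mu)\|d\|^2\lesssim\gamma\sqrt{k\ell}.$$

*Proof.* We have $\|d\|_1\le2K$ and $\|HMd\|\le\|HXd\|+\|Zd\|$. Lemma 8 therefore gives

$$\Delta^2\lesssim\|HXd\|^2+\mu\|d\|^2+\ell.$$

The first-order conditions for $\hat\theta$ and $\tilde\theta$ imply

$$d'(X'z+X'HXd+\mu\hat\theta)\le0\le d'(EX'z+\mu\tilde\theta).$$

Subtracting, and using $Hz=z$ and $HX=\Pi M+(\Pi_\perp M+HZ)$, we obtain

$$\|HXd\|^2+\mu\|d\|^2\le-(\Pi Md)'(z-Ez)-d'w,$$

where $w$ is $(\Pi_\perp M+HZ)'z$ minus its mean.

By (7.1), the first term is at most $\|HMd\|\,\|\Pi(z-Ez)\|\lesssim\Delta\gamma\sqrt{r+u}$. By (7.2), $w$ satisfies the hypothesis of Lemma 7 with $b\lesssim\gamma\sqrt k$. Hence $|d'w|\lesssim\gamma\sqrt{k\ell}+\gamma\sqrt u\,\Delta$. Solving the resulting quadratic inequality gives

$$\Delta^2\lesssim\ell+\gamma\sqrt{k\ell}+\gamma^2(r+u).$$

The middle term dominates, because $\ell\lesssim\gamma^2k$, $\gamma\le1$ and $r+u\lesssim\sqrt k$. ∎

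### 7.3 Proof of Theorem 1

Fix a design that satisfies the inequalities of Assumption 3. Let $u=C_0\bar\kappa$ for a constant $C_0\ge1$. Since $\log G\le\ell$, we have $u=o(\sqrt n)$. Each bound below fails with probability at most $Ce^{-u}$.

*The weights.* For a given cohort, write $d_\omega=\hat\omega-\tilde\omega$ and $d_\lambda=\hat\lambda-\tilde\lambda$. Both sum to zero, so $H$ leaves them unchanged. The oracle residuals, before centering, are

$$(L_{::}\tilde\lambda-L_{:T})+\varepsilon_{::}(\tilde\lambda-\psi)-\xi\qquad\text{and}\qquad(L_{::}'\tilde\omega-L_{N:})+\varepsilon_{::}'\tilde\omega-\varepsilon_{N:}.$$

By Assumption 3, Lemma 9 applies to the time weights with $(k,\gamma,\mu)=(N_0,T_1^{-1/2},0)$. It applies to the unit weights with $(k,\gamma,\mu)=(t,m^{-1/2},\zeta^2t)$. Thus

$$\|HY_{::}d_\lambda\|+\|HL_{::}d_\lambda\|+\sqrt N\|d_\lambda\|\lesssim\sqrt Ns_\lambda,\qquad\|d_\omega\|\lesssim s_m:=\frac1{\sqrt{1+\zeta^2}}\Big(\frac\ell{mT_0}\Big)^{1/4}.\tag{7.6}$$

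By Jensen's inequality, $\sum_{\text{cohorts}}(m/N_1)s_m\le s_\omega$.

*The first two terms of (3.1).* Their sum equals

$$B(\tilde\omega,\tilde\lambda)+(L_{::}'\tilde\omega-L_{N:})'d_\lambda+d_\omega'(L_{::}\tilde\lambda-L_{:T})+d_\omega'Y_{::}d_\lambda+\tilde\omega'\varepsilon_{::}d_\lambda+\hat\omega'\varepsilon_{::}(\tilde\lambda-\psi).$$

We bound these six pieces in absolute value.

1. The first is at most $\delta_{sdid}$.
2. For any $\omega$ summing to one, the second equals $(L_{::}'\omega-L_{N:})'Hd_\lambda+(\tilde\omega-\omega)'HL_{::}d_\lambda$. By (7.6) it is $\lesssim\bar\delta_\omega s_\lambda$.
3. By Cauchy–Schwarz and (7.6), the third and fourth together are $\lesssim s_m(\delta_\lambda+\sqrt Ns_\lambda)$.
4. By Lemma 7 with $w=\varepsilon_{::}'\tilde\omega$, the fifth is $\lesssim a_\omega(\sqrt\ell+\sqrt u\,s_\lambda)$.
5. By Lemma 7 with $w=\varepsilon_{::}(\tilde\lambda-\psi)$, the sixth is $\lesssim a_\lambda\big(\sqrt\ell+\sqrt u\,(a_\omega+s_m)\big)$.

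*The third term of (3.1).* At a fixed design, $\hat\omega$ depends only on shocks through period $t$, so it is independent of $\xi$. Hoeffding's inequality gives

$$|d_\omega'\xi|\lesssim s_m\sqrt{u/T_1},\qquad|\tilde\omega'\xi|\lesssim a_\omega\sqrt{u/T_1}.$$

*The fourth term of (3.1).* We bound this term after summing over cohorts. The sum is $N_1^{-1}\sum_{i\in S}\sum_{s\le t_i}\varepsilon_{is}(\hat\lambda-\psi)_s$, where each unit uses the vectors of its own cohort. At a fixed design, all the time weights are functions of the never-treated rows. Conditionally on those rows, Hoeffding's inequality bounds the sum by a constant times

$$\sqrt{u/N_1}\,\max_{\text{cohorts}}\|\hat\lambda-\psi\|\lesssim\sqrt{u/N_1}\,(a_\lambda+s_\lambda).$$

*Combining the bounds.* We have $a_\omega\lesssim N_1^{-1/2}$ and $a_\lambda\sqrt u\lesssim\sqrt{u/T_1}\lesssim\sqrt Ns_\lambda$. So $|R|$ is at most $C\sqrt{C_0}$ times the expression in (4.1), outside an event of probability at most $CGe^{-u}\le Ce^{-C_0(1+\kappa)}$.

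Apply Lemma 6, taking $\mathcal B_{D_0}$ empty for designs that violate Assumption 3. At the realized design, the bound fails with probability at most

$$\frac{\kappa+\log2}{C_0(1+\kappa)-\log C}+o(1).$$

This is arbitrarily small for large $C_0$, which proves (4.1).

The last term of (4.1) was needed only for $\tilde\omega'\xi$. Under a single-date rule, $\{D=D_0\}\in\mathcal F_t$ when $t$ is the date of $D_0$. By Assumption 2, conditionally on this event $\tilde\omega'\xi$ has mean zero and variance $\lesssim a_\omega^2/T_1$. It is therefore $O_p(a_\omega)$, and is absorbed by $a_\omega\sqrt\ell$. ∎

### 7.4 Proof of Theorem 2

*The remainder.* The hypotheses common to both cases give

$$\sqrt{N_1T_1}\;s_\omega\sqrt Ns_\lambda\lesssim\frac{(GN_1T_1)^{1/4}\sqrt\ell}\zeta\ll1.$$

We also have

$$\sqrt{N_1T_1}\,\sqrt{\frac{\bar\kappa}{N_1}}\,s_\lambda=\Big(\frac{\bar\kappa^2T_1\ell}N\Big)^{1/4}\ll1,$$

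because $G=1$ in case (a) and $\log G\le N_1$ in case (b).

In case (a), $a_\omega\ge N^{-1/2}$ forces $N_1T_1\ell\ll N$, and Assumption 3 follows from the listed conditions. These conditions also give $\delta_\lambda\lesssim\sqrt Ns_\lambda$. They make each of $\delta_{sdid}$, $\delta_\omega s_\lambda$, $(a_\omega+a_\lambda)\sqrt\ell$ and $a_\lambda\sqrt{\bar\kappa/N_1}$ negligible relative to $(N_1T_1)^{-1/2}$.

In case (b), Assumption 5 implies that for all $\omega,\lambda$ summing to one,

$$B(\omega,\lambda)=(\omega-\omega^*)'HL_{::}(\lambda-\lambda^*)=(\omega-\omega^*)'H(L_{::}\lambda-L_{:T}).\tag{7.7}$$

Up to an additive constant, the expected time criterion is $\|H(L_{::}\lambda-L_{:T})\|^2$ plus a term of exact order $N\|\lambda-\psi\|^2$. Likewise, the expected unit criterion is $\|H(L_{::}'\omega-L_{N:})\|^2$ plus a term of exact order $(1+\zeta^2)t\|\omega\|^2$. Comparing the oracle weights with $\lambda^*$ and $\omega^*$ gives

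$$a_\lambda+a_\omega\lesssim N^{-1/2},\qquad\delta_\lambda\lesssim1,\qquad\delta_\omega^2\lesssim1+\zeta^2\lesssim N/N_1.$$

Hence Assumption 3 holds. Taking $\omega=\omega^*$ in the definition of $\bar\delta_\omega$ gives $\bar\delta_\omega\lesssim1$, and (7.7) gives $\delta_{sdid}\lesssim N^{-1/2}$. Also $a_\lambda\lesssim s_\lambda$ and $\delta_\lambda\lesssim\sqrt Ns_\lambda$. After multiplication by $\sqrt{N_1T_1}$, the remaining terms of (4.1) are at most a constant times

$$\sqrt{N_1T_1\ell/N}+(N_1^2T_1\ell/N)^{1/4}+\sqrt{\bar\kappa N_1/N}\ll1.$$

In both cases Theorem 1 gives $R=o_p((N_1T_1)^{-1/2})$.

*The leading term.* For a single-date rule with Gaussian shocks, $\bar\xi/\sqrt V$ is standard normal conditionally on $D$. Otherwise, write

$$N_1\bar\xi=\sum_{s,i}b_{is}\eta_{is},\qquad b_{is}=c_{t_is}\,1\{t_i<s\le t_i+T_1\}.$$

By truncation we may assume that $V_*\gtrsim1/T_1$ always. The coefficient $b_{is}/\sqrt{V_*}$ is $\mathcal F_{s-1}$-measurable, since it vanishes until the first adoption. Order the terms by $s$ and then by $i$. By Assumption 2, $N_1\bar\xi/\sqrt{V_*}$ is a sum of martingale differences with total conditional variance $N_1^2V/V_*\to_p1$.

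The sum of their conditional fourth moments is $O_p(\max b_{is}^2/V_*)$. This is $O_p(1/N_1)$ in general. It is $O_p(1/(N_1T_1))$ when the columns of $A$ have bounded $\ell_1$ norm, since then $|c_{ts}|\lesssim1/T_1$. So the conditional Lindeberg condition holds. A square-integrable martingale array satisfying that condition, with conditional variance tending to one in probability, is asymptotically standard normal [Hall and Heyde, 1980, Corollary 3.1]. ∎

### 7.5 Proof of Theorem 3

Let $b^2=1+(p+r)/T_1$. Let $\phi^*$ be the part of $\psi$ on the last $p$ periods, and let $g^*=\lambda^*-\phi^*$. This pair is feasible in (4.2).

The full error matrix has $\|\varepsilon\|=O_p(\sqrt N)$ [Vershynin, 2018, Theorem 4.4.5]. Hence, whatever the design,

$$\|HY_{::}-\hat Y\|\le\sigma_{r+1}(L_{::})+\|\varepsilon\|=O_p(\sqrt N).$$

Uniformly over feasible pairs, the fitted vector $f(\phi,g)=HY_{::}\phi+\hat Yg$ is therefore within $O_p(1)$ of $HY_{::}(\phi+g)$ in norm. Moreover,

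$$HY_{:T}=HY_{::}\lambda^*-H\varepsilon_{::}(\lambda^*-\psi)+H\xi,$$

so that $\|HY_{:T}-f(\phi^*,g^*)-H\xi\|=O_p(1)$.

All fitted vectors lie in a subspace of dimension at most $p+r$ that is known at the adoption date. Let $Q$ project onto it. By Assumption 2, the conditional mean of $\|QH\xi\|^2$ is $\lesssim(p+r)/T_1$. Comparing the criterion at $(\hat\phi,\hat g)$ and $(\phi^*,g^*)$ gives

$$\|f(\hat\phi,\hat g)-f(\phi^*,g^*)\|\le2\|QH\xi\|+O_p(1).$$

It follows that $\|HY_{::}(\hat\lambda-\lambda^*)\|=O_p(b)$.

Since $\|\Pi_\perp Y_{::}\|=O_p(\sqrt N)$ and $\|\hat g-g^*\|\le4K/\sqrt N$, we obtain $\|\Pi_\perp Y_{::}(\hat\phi-\phi^*)\|=O_p(b)$. Apply Lemma 8 with $u=\sqrt{N(1+\kappa)}$. By Lemma 6, its conclusion holds at the realized design with probability tending to one. The vector $\hat\phi-\phi^*$ is $p$-sparse and $p\ell=o(N)$, so $\|\hat\phi-\phi^*\|=O_p(b/\sqrt N)$. Consequently,

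$$\|\hat\lambda-\lambda^*\|+\|\hat\lambda-\psi\|=O_p(b/\sqrt N),\qquad\|HL_{::}(\hat\lambda-\lambda^*)\|=O_p(b).$$

Now consider (3.1). By (7.7) and $\|\hat\omega\|\le K/\sqrt N$, the first two terms are $O_p(b/\sqrt N)$. The third is $O_p((NT_1)^{-1/2})$, because $\hat\omega$ is known at the adoption date. For the fourth, $\hat\lambda$ is independent of $\varepsilon_{N:}$ at each fixed design. Hoeffding's inequality and Lemma 6 then give

$$\varepsilon_{N:}'(\hat\lambda-\psi)=O_p\Big(\sqrt{(1+\kappa)/N_1}\,\|\hat\lambda-\psi\|\Big).$$

This proves the bound on $R$. The last assertions follow from $\kappa\lesssim N_1\log(N/N_1)$ and the central limit argument of Section 7.4. ∎

### 7.6 Proof of Theorem 4

We show that the data cannot distinguish random assignment from selection on a hidden score. The argument is Le Cam's method with a second moment bound. Sparse priors play a similar role for regression functionals in Cai and Guo [2017].

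**Lemma 10.** *Let $U\sim\mathcal N(0,I_h)$ and $\beta\ge0$. Draw $J$ with probabilities $\pi_j(U)\propto\exp(\beta U_j)$, and suppose that $\epsilon=(\beta^2+\log2)/\log h\le1$. Then*

$$I(J;U)\le\beta^2,\qquad EU_J\ge\beta(1-\epsilon),\qquad\operatorname{Var}U_J\le1+2\epsilon\beta^2.$$

*If $(U_j,\tilde U_j)$ are i.i.d. jointly Gaussian pairs with standard marginals and correlation $\rho\ge0$, then*

$$F(\rho):=h\,E\sum_j\pi_j(U)\pi_j(\tilde U)\le\exp(2\beta^2\rho).$$

*Proof.* We have $\nabla\pi_j=\beta\pi_j(e_j-\pi)$, where $e_j$ is the $j$th coordinate vector. Gaussian integration by parts gives

$$EU_J=\beta(1-E\|\pi\|^2),\qquad EU_J^2=1+\beta^2E\sum_j\pi_j(1-\pi_j)(1-2\pi_j)\le1+\beta^2.$$

By symmetry $J$ is uniform, so

$$I(J;U)=\beta EU_J-E\log\Big(h^{-1}\sum_je^{\beta U_j}\Big)\le\beta^2,$$

where the last step uses Jensen's inequality. By (7.3), $\mathrm{KL}(\pi\|\text{uniform})\ge(\max_j\pi_j)\log h-\log2$. Hence $E\|\pi\|^2\le E\max_j\pi_j\le\epsilon$, which gives the bounds on the mean and variance.

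For the last claim, note that $F(0)=1$. The Gaussian interpolation formula

$$\frac d{d\rho}E\,\pi_j(U)\pi_j(\tilde U)=E\,\nabla\pi_j(U)'\nabla\pi_j(\tilde U),$$

together with $\|e_j-\pi\|^2\le2$, gives $F'\le2\beta^2F$. ∎

*Priors and scores.* First set $\tau=0$. Let $y_i$ be the post-treatment mean outcome of unit $i$, and use bars for averages over $S$. In each class we define a prior, scores $U_i$, and two numbers $b$ and $k$.

For $\mathcal P_1$, let $X$ be the $N\times T_0$ pre-treatment matrix, and set

$$q=\big\lceil2(\sqrt N+\sqrt{T_0})\sqrt{T_1}\big\rceil,\qquad k=\lfloor T_0/q\rfloor\asymp\sqrt{N/T_1},\qquad b=q^{-1/2}.$$

Form $q$ disjoint blocks of $k$ pre-treatment periods. Let $\psi$ put mass $1/q$ on one period in each block, chosen uniformly and independently. Put $U=\sqrt q\,X\psi$, so that $\bar\xi=\bar y-b\bar U$. Assumption 1 holds because $\|A\|,\|A^{-1}\|\le1+\sqrt{T_1/q}\to1$. Assumption 5 holds with uniform $\omega^*$ and $\lambda^*=\psi$.

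For $\mathcal P_2$, draw the $\alpha_i$ independently from $\mathcal N(0,1)$. Set $k=T_0/T_1$, $b=T_0^{-1/2}$, and $U_i=b\sum_{t\le T_0}\eta_{it}$. If $x_i$ is the pre-treatment mean outcome, then $\bar\xi=\bar y-\bar x+b\bar U$. Assumption 5 holds with uniform weights.

In both classes $k\to\infty$. Given the parameters, the $U_i$ are independent standard normal functions of pre-treatment shocks.

*The rule.* Form $N_1$ disjoint groups of $h=\lfloor N/N_1\rfloor$ units. Independently in each group, treat one unit drawn as in Lemma 10. Let $P_0$ be the joint law, including the prior, when $\beta=0$. Let $P_1$ be the joint law when

$$N_1\beta^2=c_0\min(\kappa_0,k),$$

for a small constant $c_0$. From now on $\beta$ denotes this value. Both rules satisfy Assumption 2, and both have $\kappa\le N_1\beta^2\le\kappa_0$. In class $\mathcal P_j$ we have $b\beta\asymp\varrho_j\sqrt V$.

Eventually $\epsilon\le2c_0$, and $N_1\beta^2\to\infty$. Lemma 10 and Chebyshev's inequality therefore give

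$$P_0(\bar U>\beta/3)=o(1),\qquad P_1(\bar U<2\beta/3)\le Cc_0+o(1).\tag{7.8}$$

*Indistinguishability.* Let $O$ be a random element such that $(O,U)$ has the same law under $P_0$ and $P_1$, and $S$ is independent of $O$ given $U$. The likelihood ratio of $(O,S)$ is $E[\prod_{\text{groups}}h\,\pi_J(U)\mid O]$, with the selected indices $J$ held fixed. Its second moment under $P_0$ is

$$\chi=E\prod_{\text{groups}}h\sum_j\pi_j(U)\pi_j(\tilde U),$$

where $U$ and $\tilde U$ are conditionally independent copies given $O$. The total variation distance between the two laws of $(O,S)$ is at most $\sqrt{\chi-1}$.

For $\mathcal P_2$, take $O=Y(0)$. The pairs $(U_i,\tilde U_i)$ are i.i.d. Gaussian, with correlation $\rho=\operatorname{Var}E[U_i\mid x_i,y_i]$. Here $x_i=\alpha_i+bU_i$, and $y_i$ is $\alpha_i$ plus independent noise of variance $1/T_1$. Since $\operatorname{Var}(\alpha_i\mid y_i)=1/(T_1+1)$, we have $\rho\le b^2(T_1+1)\le2/k$. Lemma 10 gives

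$$\chi\le\exp(4N_1\beta^2/k)\le e^{4c_0}.$$

For $\mathcal P_1$, take $O=(X,z)$, where $z$ is $q\psi$ plus an independent $\mathcal N(0,I_{T_0})$ vector. With probability tending to one, $\|X\|^2\le q^2/T_1$. On this event, adding independent $\mathcal N(0,I/T_1-XX'/q^2)$ noise to $Xz/q$ produces a vector with law $\mathcal N(X\psi,I/T_1)$ given $(X,\psi,S)$. This is the conditional law of $y$. The deviations of post-treatment outcomes from $y$ are independent noise. So, outside an event of vanishing probability, the whole panel can be simulated from $O$ in the same way under $P_0$ and $P_1$.

Two posterior draws $\psi,\tilde\psi$ given $z$ are independent of $X$. Given these draws, the pairs $(U_i,\tilde U_i)$ are i.i.d. Gaussian with correlation $a/q$, where $a$ counts the blocks on which the draws agree. The blocks are independent. In a block whose true period is $s$, Jensen's inequality bounds the probability of agreement by

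$$E\frac{e^{z_s}}{\sum_{j\in\text{block}}e^{z_j}}\le\frac1k\,E\exp\Big(z_s-\frac1k\sum_{j\in\text{block}}z_j\Big)\le\frac{e^{3/2}}k.$$

Since $k\le q$, we have $2N_1\beta^2/q\le1$. Lemma 10 now gives

$$\chi\le E\,e^{2N_1\beta^2a/q}\le\Big(1+\frac{e^{3/2}}k\cdot\frac{4N_1\beta^2}q\Big)^q\le e^{18c_0}.$$

In both classes, the two laws of $(Y(0),S)$ are thus within $C\sqrt{c_0}+o(1)$ in total variation.

*The first inequality.* An estimate of $\bar\xi$ with error below $b\beta/6$ yields an estimate of $\bar U$ with error below $\beta/6$. Comparing the latter with $\beta/2$ gives a test between $P_0$ and $P_1$, which is correct outside the events in (7.8). The two error probabilities of any test sum to at least one minus the total variation distance. So, for small $c_0$ and large $N$, every function $\hat\xi$ of $(Y(0),S)$ satisfies

$$P\big(|\hat\xi-\bar\xi|\ge b\beta/6\big)\ge\tfrac13\qquad\text{under }P=\tfrac12(P_0+P_1).\tag{7.9}$$

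Taking $\hat\xi=\hat\tau$ proves the first inequality.

*The second inequality.* Keep the law $P$ for $(Y(0),S)$, and let $\tau$ vary. Let $\bar y$ continue to denote the mean of $Y_{it}(0)$ over the treated cells. The data are equivalent to $(O_1,\tau+\bar y)$, where $O_1$ consists of $S$, the untreated cells, and the deviations of the treated cells from their mean. The law of $(O_1,\bar y)$ does not involve $\tau$.

In such a location problem the best equivariant estimator is minimax for squared error [Girshick and Savage, 1951], so the minimax risk is $E\operatorname{Var}(\bar y\mid O_1)$. By Gaussianity, $\bar\xi$ is independent of $(O_1,\bar y-\bar\xi)$. Therefore

$$E\operatorname{Var}(\bar y\mid O_1)=V+E\operatorname{Var}(\bar y-\bar\xi\mid O_1)\ge V+E\operatorname{Var}(\bar\xi\mid Y(0),S)\ge V+\frac{b^2\beta^2}{108}.$$

The first inequality holds because $O_1$ and $\bar y$ are functions of $(Y(0),S)$. The second is (7.9) applied to the conditional mean of $\bar\xi$. ∎

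### 7.7 Proof of Proposition 5

(i) Condition on the information at the adoption date $t$ and on all the control rows. The entries of $\xi_S=(\xi_i(t))_{i\in S}$ remain independent, with mean zero, variances $V_i(t)\asymp1/T_1$, and fourth moments $\lesssim T_1^{-2}$. The vector $w=(\hat\tau_i-\xi_i(t))_{i\in S}$ is fixed by the conditioning. Let $Q$ project onto the span of $w$ and the constant vector. Then

$$\sum_{i\in S}(\hat\tau_i-\hat\tau)^2\ge\|(I-Q)(\xi_S+w)\|^2=\|\xi_S\|^2-\|Q\xi_S\|^2.$$

By Chebyshev's inequality, $\|\xi_S\|^2=N_1^2V(1+o_p(1))$. Since $Q$ has rank at most two, $\|Q\xi_S\|^2=O_p(1/T_1)=o_p(N_1^2V)$.

(ii) Fix a design, and take $u$ as in Section 7.3. By (7.1) and (7.6), in each cohort

$$\|H(Y_{:T}-Y_{::}\hat\lambda)-H\xi\|\lesssim\delta_\lambda+\sqrt N(a_\lambda+s_\lambda).$$

By (7.2), $\|H\xi\|^2=(N_0-1)V_1(t)+O(\sqrt{Nu}/T_1)$, where $V_1(t)$ is the common value of the $V_i(t)$. These bounds hold in all cohorts with probability at least $1-CGe^{-u}$, so Lemma 6 transfers them to the realized design. Under the conditions of Theorem 2, $\delta_\lambda+\sqrt N(a_\lambda+s_\lambda)\ll\sqrt{N/T_1}$ and $u\ll N$. Hence

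$$\|H(Y_{:T}-Y_{::}\hat\lambda)\|^2/N_0=V_1(t)\,(1+o_p(1))$$

uniformly over cohorts, and $\tilde V/V\to_p1$. ∎
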